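# An SNR Wall for Exact Continuous Relaxations in $\ell_{2,0}$ Direction-of-Arrival Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that additional snapshots cannot replace signal power when the $\ell_{2,0}$ criterion is minimized through an exact continuous relaxation. Consider on-grid sources in white noise, two of which have steering vectors with correlation $\mu$. Let the total array signal-to-noise ratio (SNR) be below $(1-\sqrt{1-\mu^2})/(1+\sqrt{1-\mu^2})$, and let the number of snapshots be large. Whenever the true support is optimal, convex majorization-minimization and row-wise descent started at zero then fail to reach the solution, for every row-separable exact relaxation with a data-independent penalty. For two uncorrelated sources of equal power, this wall is located within a factor 16: with suitable parameters, iteratively reweighted $\ell_{2,1}$ succeeds once the SNR reaches $4\mu^2$. In the same example, the convex $\ell_{2,1}$ relaxation finds the true support at every SNR. The lower bound comes from a sharp barrier inequality that holds for all data.**

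***Index Terms*—DOA, exact relaxations, multiple measurement vectors, lower bounds.**

## I. Introduction

On-grid direction-of-arrival (DOA) estimation can be posed as least squares with an $\ell_{2,0}$ penalty, which counts the nonzero rows of the unknown matrix. The penalty is often replaced by the $\ell_{2,1}$ norm [2] or by a smooth approximation [3]. Soubies, Chinatto, Larzabal, Romano, and Blanc-Féraud [1] proved that a suitably tuned group minimax concave penalty (group-MCP) is an *exact* replacement: it has the same global minimizers and no new local ones. They minimize it from zero with an iteratively reweighted $\ell_{2,1}$ algorithm (IRL1), and they report recovery rates against the SNR and against the number of snapshots. For the global minimizer, snapshots can compensate for any loss of SNR. We ask whether a descent on an exact relaxation can do the same.

Most analyses of exact relaxations concern a single snapshot. They identify exact penalties, with the continuous exact $\ell_0$ (CEL0) penalty as the extreme case [4]–[6], and describe the local minimizers that survive [7]. Others give sufficient conditions for a sparse critical point to be unique or optimal [8], [9]. The closest negative result that we know is due to Zhang, Wainwright, and Jordan [10]. They construct a design matrix for which separable penalties have local minimizers with poor prediction error. Our obstruction requires no special matrix and comes from the multi-snapshot setting. We borrow the term "SNR wall" from detection theory [11], where the cause is noise uncertainty. Here the noise is known, and the cause is the relaxation.

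*Contributions:* We prove a sharp lower bound on the barrier that surrounds near-optimal supports in every row-separable, data-independent exact relaxation (Theorem 2). For on-grid sources in white noise, it yields an explicit SNR wall for descent from zero (Theorem 3). It also yields local minimizers that persist as the number of snapshots grows, at any SNR if the grid is fine enough (Theorem 4). A qualitative wall remains for non-separable penalties (Proposition 5). Finally, we analyze IRL1 for two uncorrelated sources of equal power and match the wall up to a factor 16 (Theorem 6).

*Notations:* The matrix $\mathbf A\in\mathbb C^{M\times N}$ has rank $M$ and unit-norm columns $\mathbf a_n$. The columns indexed by $\omega$ form $\mathbf A_\omega$, and $\omega$ is *independent* if they are linearly independent. The orthogonal projector onto their span is $\mathbf\Pi_\omega$, and $\mathbf\Pi_\omega^\perp=\mathbf I-\mathbf\Pi_\omega$. The $n$th row of $\mathbf X$ is $\mathbf X_n$, and the support of $\mathbf X$ indexes its nonzero rows. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $x_+=\max(x,0)$.

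## II. The Group-Sparse Criterion and Its Relaxations

Given $L$ snapshots $\mathbf Y\in\mathbb C^{M\times L}$ and $\lambda>0$, the criterion is

$$F_0(\mathbf X)=\tfrac12\|\mathbf{AX}-\mathbf Y\|_{\rm F}^2+\lambda\|\mathbf X\|_{2,0}. \tag{1}$$

When $L>M$, one may replace $\mathbf Y$ by *reduced data*, an $M\times M$ matrix with the same $\mathbf{YY}^{\rm H}$ [1, Proposition 1].

The local minimizers of $F_0$ are the points that solve least squares on their own support [12]. For independent $\omega$, let $\hat{\mathbf X}_\omega$ be the least-squares solution supported in $\omega$, and set

$$E(\omega)=\tfrac12\|\mathbf\Pi_\omega^\perp\mathbf Y\|_{\rm F}^2+\lambda|\omega|.$$

Then $F^\star:=\min F_0=\min E$. We call $\omega$ *optimal* if $E(\omega)=F^\star$. The global minimizers are the $\hat{\mathbf X}_\omega$ with $\omega$ optimal.

**Definition 1.** *A separable exact relaxation is a function*

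$$\tilde F(\mathbf X)=\tfrac12\|\mathbf{AX}-\mathbf Y\|_{\rm F}^2+\sum_n\varphi_n(\mathbf X_n)$$

*such that, for every $\mathbf Y$, each global minimizer of $F_0$ is a global minimizer of $\tilde F$. The $\varphi_n$ are continuous, do not depend on $\mathbf Y$, and satisfy $\varphi_n(\mathbf 0)=0$ and $\varphi_n\le\lambda$.*

The group-MCP

$$\varphi_n(\mathbf x)=\lambda-\frac1{2\gamma}\big(\sqrt{2\lambda\gamma}-\|\mathbf x\|\big)_+^2,\qquad 0<\gamma\le1, \tag{2}$$

is an example. We denote by $F_{\rm c}$ the relaxation with $\gamma=1$, which is the group version of CEL0. As in the scalar case [5], it is the lowest member of the class (Lemma 7):

$$F_{\rm c}\le\tilde F\le F_0. \tag{3}$$

This allows us to treat all these relaxations, and many algorithms, at once.

**Definition 2.** *A point is reachable from $\mathbf X^0$ if it lies in the connected component of $\mathbf X^0$ in the set $\{\mathbf X:F_{\rm c}(\mathbf X)\le F_0(\mathbf X^0)\}$.*

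**Lemma 1.** *Let $\tilde F$ be a separable exact relaxation. An algorithm started at $\mathbf X^0$ visits only reachable points if it is composed of the following operations:*

1) *decreasing a convex majorant of $\tilde F$ that is tight at the current point;*
2) *changing one row without increasing $\tilde F$;*
3) *a proximal gradient step of size at most $1/\|\mathbf A\|^2$;*
4) *passing to a cluster point of earlier iterates.*

*Proof.* All four operations preserve $\tilde F\le F_0(\mathbf X^0)$, and the component is closed. It thus suffices to show that $F_{\rm c}\le\tilde F(\mathbf X)$ on the segment joining an iterate $\mathbf X$ to its successor. For 1), this follows from (3) and the convexity of the majorant.

For $\gamma=1$, the function $\frac12\|\mathbf x\|^2+\varphi_n(\mathbf x)$ is convex. Hence $F_{\rm c}$ is convex in each row, which settles 2).

For 3), add the penalty of $F_{\rm c}$ to the quadratic majorant of the data term used by the step. The sum majorizes $F_{\rm c}$, and it is convex because $\|\mathbf A\|\ge1$. By (3), it is at most $\tilde F(\mathbf X)$ at both ends of the segment. □

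IRL1 uses operation 1). Algorithm 1 of [1] alternates runs of IRL1 with single-row corrections, so it uses 1), 2), and 4).

## III. A Barrier Shared by All Separable Relaxations

For an independent set $\omega$ with $|\omega|\ge2$, define

$$d_n=\|\mathbf\Pi^\perp_{\omega\setminus\{n\}}\mathbf a_n\|^2,\qquad d=\max_{n\in\omega}d_n,\qquad \beta(\omega)=\frac{1-\sqrt d}{1+\sqrt d}. \tag{4}$$

For a pair with correlation $\mu=|\mathbf a_n^{\rm H}\mathbf a_m|$, we have $d=1-\mu^2$, and hence $\mu^2/4\le\beta\le\mu^2$. We say that $\mathbf X$ *saturates* $\omega$ if $\|\mathbf X_n\|\ge\sqrt{2\lambda}$ for all $n\in\omega$. The following result is proved in the Supplementary Material.

**Theorem 2.** *Let $\mathbf Y$ and $\lambda$ be arbitrary. Suppose that a connected set contains a point that saturates $\omega$ and a point with a zero row in $\omega$. Then it contains a point $\mathbf X$ such that*

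$$F_{\rm c}(\mathbf X)\ge F^\star+\lambda\beta(\omega). \tag{5}$$

*The constant is optimal for every $\mathbf A$ and $\omega$: if $\mathbf{YY}^{\rm H}=2\lambda\mathbf I$, two such points are joined by a path on which $F_{\rm c}\le F^\star+\lambda\beta(\omega)$.*

The constant $\beta(\omega)$ involves only the columns in $\omega$. It is therefore unaffected by detours through other grid points, however fine the grid.

## IV. Consequences for DOA Estimation

Let $K$ sources, $2\le K<M$, occupy an independent set $\bar\omega$ of grid points. Their covariance is $\mathbf C$, the noise variance is $\sigma^2>0$, and $\mathbf\Sigma=\mathbf A_{\bar\omega}\mathbf C\mathbf A_{\bar\omega}^{\rm H}$. Set

$$\mathbf R=\frac{\mathbf{YY}^{\rm H}}{L\sigma^2},\qquad \varepsilon=\Big\|\mathbf R-\mathbf I-\frac{\mathbf\Sigma}{\sigma^2}\Big\|,\qquad \rho=\frac{\operatorname{tr}\mathbf\Sigma}{\sigma^2},\qquad \tau=\frac{2\lambda}{L\sigma^2}.$$

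Here $\rho$ is the total array SNR, that is, $M$ times the SNR per antenna. For i.i.d. snapshots with noise uncorrelated with the sources, $\varepsilon\to0$ almost surely as $L\to\infty$. Our statements are deterministic in terms of $\varepsilon$. We shall use the misfit $\Delta(\omega)=\operatorname{tr}(\mathbf\Pi_\omega^\perp\mathbf\Sigma)/\sigma^2$ and the identity

$$E(\omega)=F_0(\mathbf 0)-\frac{L\sigma^2}{2}\operatorname{tr}\big(\mathbf\Pi_\omega(\mathbf R-\tau\mathbf I)\big). \tag{6}$$

### A. The SNR Wall

**Theorem 3.** *Let $\omega\subseteq\bar\omega$ with $|\omega|\ge2$.*

1) *Assume that any $2K$ columns of $\mathbf A$ are independent and that $\mathbf C$ has a positive diagonal. Whatever the value of $\rho$, there is a $\tau>1$ for which $\bar\omega$ is the only optimal support once $\varepsilon$ is small enough.*

2) *Assume that*
$$\rho+(2K+1)\varepsilon<\beta(\omega). \tag{7}$$
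*For every $\lambda$ that makes $\bar\omega$ optimal, $\hat{\mathbf X}_{\bar\omega}$ is not reachable from $\mathbf 0$.*

3) *Let $\tau_0=\gamma(1-\varepsilon)\max_n\|\mathbf\Pi_{\bar\omega}^\perp\mathbf a_n\|^2$, and assume that*
$$\rho+M(1+\varepsilon-\tau_0)<\tau_0\beta(\omega). \tag{8}$$
*Then there is no $\lambda$ for which Algorithm 1 of [1], started at $\mathbf 0$ with penalty (2), returns the support $\bar\omega$.*

The first assertion is the usual consistency of least-squares DOA estimation, and it is included for contrast.

*Proof.* 1) Let $|J|\le K$ and $J\ne\bar\omega$. Then $\Delta(J)>0$, since otherwise the columns of $\mathbf A_{\bar\omega}\mathbf C^{1/2}$ would give a linear dependence within $J\cup\bar\omega$. At $\varepsilon=0$, for any independent $J$, the difference $E(J)-E(\bar\omega)$ is a positive multiple of $\Delta(J)+(\tau-1)(|J|-K)$. This is positive for all $J\ne\bar\omega$ when $\tau-1>0$ is small. These finitely many strict inequalities persist for small $\varepsilon$.

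2) Since $K<M$, one can add a column to $\bar\omega$ and keep it independent. This does not decrease $E$, and $\mathbf R\succeq(1-\varepsilon)\mathbf I$. So (6) gives

$$\tau\ge1-\varepsilon. \tag{9}$$

Consequently,

$$F_0(\mathbf 0)-F^\star\le\frac{L\sigma^2}{2}(\rho+2K\varepsilon)<\frac{L\sigma^2}{2}(1-\varepsilon)\beta(\omega)\le\lambda\beta(\omega).$$

The point $\hat{\mathbf X}_{\bar\omega}$ saturates $\omega$ (Lemma 10), and Theorem 2 concludes.

3) The output $\mathbf X$ is a critical point of $\tilde F$ and a local minimizer of $F_0$. Suppose that its support is $\bar\omega$. On its zero rows, criticality gives $\|\mathbf a_n^{\rm H}\mathbf\Pi^\perp_{\bar\omega}\mathbf Y\|^2\le2\lambda/\gamma$, whence $\tau\ge\tau_0$. By (6) and (8),

$$F_0(\mathbf 0)-F^\star\le\frac{L\sigma^2}{2}\big(\rho+M(1+\varepsilon-\tau_0)\big)<\lambda\beta(\omega).$$

On the nonzero rows, the gradient of the data term vanishes, so criticality forces $\|\mathbf X_n\|\ge\sqrt{2\lambda\gamma}$. Hence $F_0(\mathbf X)=\tilde F(\mathbf X)\le F_0(\mathbf 0)$. By Lemma 10, $\mathbf X$ saturates $\omega$. It is also reachable by Lemma 1, which contradicts Theorem 2. □

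The mechanism is (9). Rejecting noise requires $\lambda$ to be at least about $L\sigma^2/2$. The barrier then grows with $L$ as fast as the signal energy that is available to cross it.

**Remark 1.** For $K=2$, the constant in (7) is optimal. For every $\rho>\beta(\bar\omega)$, there are source powers and a $\lambda$ such that, at $\varepsilon=0$, $\bar\omega$ is optimal and $\hat{\mathbf X}_{\bar\omega}$ is reachable from $\mathbf 0$ (Supplementary Material, Section II).

**Remark 2.** Consider two sources with correlation $\mu$ on a half-wavelength uniform linear array (ULA). Suppose that the phase $\pi\sin\theta$ of some grid point is at distance at least $\pi/2$, modulo $2\pi$, from those of both sources. Its correlation with each source is at most $\sqrt2/M$, so the maximum in $\tau_0$ is at least $1-4/(M^2(1-\mu))$. For fixed $\mu$, condition (8) therefore tends to $\rho<\beta(\bar\omega)$ as $M\to\infty$ and $M(1-\gamma+\varepsilon)\to0$.

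### B. Local Minimizers at Any SNR

**Theorem 4.** *Assume that $\bar\omega$ is optimal. Let $\mathcal T$ be the family of independent sets $\omega\ne\bar\omega$ of size $K$ such that*

$$\Delta(\omega)+(2K+1)\varepsilon<\beta(\omega).$$

*Then $\hat{\mathbf X}_{\bar\omega}$ is not reachable from $\hat{\mathbf X}_\omega$ for any $\omega\in\mathcal T$. Moreover, every separable exact relaxation has at least $|\mathcal T|$ local minimizers other than $\hat{\mathbf X}_{\bar\omega}$.*

The proof is in the Supplementary Material. To interpret the result, take a ULA with $M\ge2K$ and fixed distinct angles $\bar{\boldsymbol\theta}$ in $(-90^\circ,90^\circ)$. Assume that $\beta(\bar\omega)>0$ and that $\mathbf C$ is fixed with a positive diagonal. Let $\dot{\mathbf A}$ collect the derivatives of the true steering vectors. If $\omega$ has angles $\bar{\boldsymbol\theta}+\boldsymbol\delta$, then

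$$\mathbf\Pi_\omega^\perp\mathbf A_{\bar\omega}=-\mathbf\Pi_{\bar\omega}^\perp\dot{\mathbf A}\operatorname{diag}(\boldsymbol\delta)+O(\|\boldsymbol\delta\|^2),$$

so that

$$\Delta(\omega)=\tfrac12\boldsymbol\delta^{\rm T}\mathbf J\boldsymbol\delta+O\Big(\frac{\|\boldsymbol\delta\|^3}{\sigma^2}\Big),\qquad \mathbf J=\frac2{\sigma^2}\operatorname{Re}\big[(\dot{\mathbf A}^{\rm H}\mathbf\Pi_{\bar\omega}^\perp\dot{\mathbf A})\odot\mathbf C^{\rm T}\big].$$

The matrix $\mathbf J$ is positive definite by the Schur product theorem, since $[\mathbf A_{\bar\omega},\dot{\mathbf A}]$ has full column rank. The deterministic Cramér–Rao bound is $\mathbf J^{-1}/L$ [13].

Fix $c<2\beta(\bar\omega)$. For small $\sigma$ and $\varepsilon$, every grid configuration with $0<\boldsymbol\delta^{\rm T}\mathbf J\boldsymbol\delta\le c$ belongs to $\mathcal T$. These traps thus fill an ellipsoid on the scale of the *single-snapshot* Cramér–Rao bound, however large $L$ is.

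### C. Non-Separable Penalties

Coupling the rows may move the wall, but some wall always remains.

**Proposition 5.** *Assume that any $M$ columns of $\mathbf A$ are independent. Let $\Phi:\mathbb C^{N\times M}\to\mathbb R$ be continuous, and consider, for reduced data,*

$$F_\Phi(\mathbf X)=\tfrac12\|\mathbf{AX}-\mathbf Y\|_{\rm F}^2+2\lambda\,\Phi(\mathbf X/\sqrt{2\lambda}).$$

*Assume that, for every $\mathbf Y\in\mathbb C^{M\times M}$, the functions $F_\Phi$ and $F_0$ have the same global minimizers, and each local minimizer of $F_\Phi$ is one of $F_0$. Then there is an $\eta>0$, depending only on $\mathbf A$ and $\Phi$, with the following property. If $\rho+2\varepsilon<\eta$ and $\bar\omega$ is optimal, then every $\hat{\mathbf X}_\omega$ with $|\omega|<M$, including $\mathbf 0$, is a strict local minimizer of $F_\Phi$.*

*Proof.* Rescale so that $2\lambda=1$, and hence $\mathbf{YY}^{\rm H}=\mathbf R/\tau$. By (6) and (9), $\tau$ lies in $[1-\varepsilon,1+\rho+\varepsilon]$, as do the eigenvalues of $\mathbf R$. By polar decomposition, $\mathbf Y$ is therefore arbitrarily close to a unitary matrix $\mathbf Q$ when $\eta$ is small.

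For the data $\mathbf Q$, every independent set has $E(\omega)=M/2$. The global minimizers are thus all the points $\hat{\mathbf X}_\omega(\mathbf Q)$. Their nonzero rows have norm at least 1, so they are at mutual distance at least 1.

Consider the Frobenius ball of radius $1/(4\|\mathbf A\|)$ around $\hat{\mathbf X}_\omega(\mathbf Q)$. For the data $\mathbf Q$, the function $F_\Phi$ is strictly larger on its boundary than at its center. By compactness, the margin is uniform in $\mathbf Q$ and $\omega$. For small $\eta$, this inequality persists for the data $\mathbf Y$, and $\|\mathbf Y-\mathbf Q\|_{\rm F}\le1/4$.

Any minimizer $\mathbf X$ of $F_\Phi$ on the ball is then interior, so it is a local minimizer of $F_0$. Its support $T$ contains $\omega$, and $\mathbf{AX}=\mathbf\Pi_T\mathbf Y$. Therefore

$$\|\mathbf\Pi_T-\mathbf\Pi_\omega\|_{\rm F}\le\|\mathbf Q-\mathbf Y\|_{\rm F}+\|\mathbf{AX}-\mathbf\Pi_\omega\mathbf Q\|_{\rm F}\le\tfrac12.$$

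These nested projectors must coincide, and $|\omega|<M$ forces $T=\omega$. Hence $\hat{\mathbf X}_\omega(\mathbf Y)$ is the only minimizer on the ball. □

## V. Minimizing the Relaxation for Two Sources

We now show that the algorithm of [1] attains the wall up to a constant factor. With penalty (2), IRL1 computes

$$\mathbf X^{k+1}\in\arg\min_{\mathbf X}\ \tfrac12\|\mathbf{AX}-\mathbf Y\|_{\rm F}^2+\sum_nw_n^k\|\mathbf X_n\|,\qquad w_n^k=\frac1\gamma\big(\sqrt{2\lambda\gamma}-\|\mathbf X_n^k\|\big)_+. \tag{10}$$

When $\mathbf X^0=\mathbf 0$, the first iterate is an ordinary $\ell_{2,1}$ estimate.

**Theorem 6.** *Consider two uncorrelated sources of equal power, whose steering vectors have correlation $\mu\in(0,1)$. Assume that no other column of $\mathbf A$ lies in their span. For every $\rho>0$, there exist $\tau>1$ and $\eta>0$ such that the following holds when $\varepsilon<\eta$, $1-\eta<\gamma\le1$, and $\mathbf X^0=\mathbf 0$.*

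1) *The true support $\bar\omega$ is the only optimal support.*
2) *The $\ell_{2,1}$ estimate $\mathbf X^1$ has support $\bar\omega$.*
3) *If $\rho\ge4\mu^2$, IRL1 reaches $\hat{\mathbf X}_{\bar\omega}$ in finitely many iterations and stays there.*
4) *If $\rho<\beta(\bar\omega)$, and in particular if $\rho\le\mu^2/4$, then $\hat{\mathbf X}_{\bar\omega}$ is not reachable from $\mathbf 0$.*

The proof is in the Supplementary Material. The span assumption holds on every grid of distinct steering vectors for a ULA with $M\ge3$. Below the wall, the first iterate thus has the correct support, yet the reweighting cannot lead to the corresponding solution.

**Remark 3.** The wall can be moved by leaving the setting of Definition 1. One way is to subtract part of the noise floor, an idea familiar from subspace fitting [14]. For $\kappa\in(0,1)$, let $c$ be $1-\kappa$ times the smallest eigenvalue of $\mathbf{YY}^{\rm H}$. Replace $\mathbf Y$ by $(\mathbf{YY}^{\rm H}-c\mathbf I)^{1/2}$ and $\lambda$ by $\lambda-c/2$, assumed positive. Every $E(\omega)$ decreases by $cM/2$, so the optimal supports are unchanged. The new data fit the model of Section IV with SNR $\rho/\kappa$ and error at most $2\varepsilon/\kappa$. In the setting of Theorem 6, assertion 3) therefore applies to them whenever $\kappa\le\rho/(4\mu^2)$.

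## VI. Numerical Example

### A. Description of the Example

We evaluate the bounds of Theorem 6 for the array used in [1], a half-wavelength ULA with $M=8$. The last two columns give the total SNR per antenna, $\rho/M$. They are values of the formulas, not simulation results.

| Angles | $\mu$ | $\beta$ | Failure below | Success above |
|---|---|---|---|---|
| 10°, 20° | 0.409 | 0.046 | −22.4 dB | −10.8 dB |
| 10°, 15° | 0.822 | 0.275 | −14.6 dB | −4.7 dB |
| 10°, 12° | 0.970 | 0.608 | −11.2 dB | −3.3 dB |

### B. Discussion

In the setting of Theorem 6, with many snapshots and a $\lambda$ that makes the true support optimal, the room for improving the method of [1] is bounded. No other separable exact penalty, combined with any algorithm of Lemma 1 started at zero, can lower the required SNR by more than the factor

$$4\mu^2/\beta=4\big(1+\sqrt{1-\mu^2}\big)^2.$$

This factor is below 16 and tends to 4 as the sources approach each other. We have not determined the exact threshold of IRL1 within this range. The success guarantee uses a $\lambda$ tuned to the scenario, as do the experiments of [1]. Those experiments stop at −10 dB, above the wall for their angles, so there is no conflict with their findings.

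The lower bound does not cover methods that leave the component of Definition 2. These may use continuation in the penalty [3], refit all rows after each change of support, or transform the data as in Remark 3.

---

# Supplementary Material

Throughout, we divide $\mathbf X$ and $\mathbf Y$ by $\sqrt{2\lambda}$, so that $2\lambda=1$.

## I. Preliminary Lemmas

**Lemma 7.** *Every separable exact relaxation satisfies $2\varphi_n(\mathbf z)\ge1-(1-\|\mathbf z\|)_+^2$. Hence (3) holds.*

*Proof.* Take $\mathbf Y=\mathbf a_n\mathbf x$, where $\mathbf x$ is a row vector with $\|\mathbf x\|\ge1$. The matrix whose only nonzero row is $\mathbf X_n=\mathbf x$ minimizes $F_0$. It therefore minimizes $\tilde F$, and

$$\varphi_n(\mathbf x)\le\varphi_n(\mathbf z)+\tfrac12\|\mathbf z-\mathbf x\|^2\quad\text{for all }\mathbf z. \tag{11}$$

If $\|\mathbf x\|=1$, then $\mathbf 0$ is also a global minimizer, so $\varphi_n(\mathbf x)=1/2$.

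Outside the open unit ball, (11) gives $|\varphi_n(\mathbf x)-\varphi_n(\mathbf z)|\le\frac12\|\mathbf x-\mathbf z\|^2$. Thus $\varphi_n$ is constant along each ray there, and equals $1/2$. For $0<\|\mathbf z\|<1$, apply (11) with $\mathbf x=\mathbf z/\|\mathbf z\|$. □

We use two known tools. The first is the perspective form of the MCP [15]. For $x>0$,

$$1-(1-x)_+^2=ux^2+\frac1{1+u},\qquad u=\Big(\frac1x-1\Big)_+. \tag{12}$$

The second is the expected-projection formula for determinantal point processes (see [16]). It appears as (14) below, where we recall its proof.

**Lemma 8.** *Let $T$ contain the support of $\mathbf X$, and let $u_n>0$ for $n\in T$. Set $\mathbf U=\operatorname{diag}(u_n)$, $\mathbf H=\mathbf A_T^{\rm H}\mathbf A_T+\mathbf U$, and*

$$D_n=u_n\Big([\mathbf H^{-1}]_{nn}-\frac1{1+u_n}\Big).$$

*Then $D_n\ge0$ and*

$$\|\mathbf{AX}-\mathbf Y\|_{\rm F}^2+\sum_{n\in T}\Big(u_n\|\mathbf X_n\|^2+\frac1{1+u_n}\Big)\ge2F^\star+\sum_{n\in T}D_n. \tag{13}$$

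*In particular, $F_{\rm c}\ge F^\star$.*

*Proof.* The inequality $[\mathbf H^{-1}]_{nn}\ge1/\mathbf H_{nn}$ gives $D_n\ge0$. Let $\mathbf B=\mathbf I+\mathbf A_T\mathbf U^{-1}\mathbf A_T^{\rm H}$, and define, for $J\subseteq T$,

$$p_J=\frac{\det(\mathbf A_J^{\rm H}\mathbf A_J)\prod_{n\in J}u_n^{-1}}{\det\mathbf B}.$$

For any matrix $\mathbf Z$, the determinant $\det(\mathbf I+\mathbf{ZZ}^{\rm H})$ is the sum of the principal minors of $\mathbf Z^{\rm H}\mathbf Z$. Taking $\mathbf Z=\mathbf A_T\mathbf U^{-1/2}$ shows that $(p_J)$ is a probability distribution on independent sets. Appending a column $\mathbf y$ to $\mathbf Z$ gives

$$1+\mathbf y^{\rm H}\mathbf B^{-1}\mathbf y=\frac{\det(\mathbf B+\mathbf{yy}^{\rm H})}{\det\mathbf B}=\sum_Jp_J\big(1+\|\mathbf\Pi_J^\perp\mathbf y\|^2\big).$$

Since $\mathbf y$ is arbitrary,

$$\mathbf B^{-1}=\sum_Jp_J\mathbf\Pi_J^\perp. \tag{14}$$

We also have $\mathbf I-\mathbf B^{-1}=\mathbf A_T\mathbf H^{-1}\mathbf A_T^{\rm H}$. Taking traces yields

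$$\sum_Jp_J|J|=\sum_{n\in T}\big(1-u_n[\mathbf H^{-1}]_{nn}\big).$$

The minimum of $\|\mathbf{AX}-\mathbf Y\|_{\rm F}^2+\sum_nu_n\|\mathbf X_n\|^2$ over matrices supported in $T$ equals

$$\operatorname{tr}(\mathbf Y^{\rm H}\mathbf B^{-1}\mathbf Y)=\sum_Jp_J\big(2E(J)-|J|\big)\ge2F^\star-\sum_{n\in T}\big(1-u_n[\mathbf H^{-1}]_{nn}\big).$$

Adding $\sum_n1/(1+u_n)$ proves (13).

Finally, let $T$ be the support of $\mathbf X$, and let $u_n$ decrease to $(1/\|\mathbf X_n\|-1)_+$. By (12), the left-hand side of (13) tends to $2F_{\rm c}(\mathbf X)$. □

**Lemma 9.** *In Lemma 8, let $\omega\subseteq T$ be independent, with $d_n$ and $d$ as in (4). Set*

$$y_n=\frac{d\,u_n}{d_n},\qquad v_n=\frac{y_n}{1+y_n},\qquad V=\sum_{n\in\omega}v_n.$$

*If $V<1$, then*

$$\sum_{n\in\omega}D_n\ge\frac{(1-d)V(1-V)}{1-(1-d)(1-V)}. \tag{15}$$

*Proof.* Fix $n\in\omega$, and write $\mathbf\Pi_{\omega\setminus\{n\}}\mathbf a_n=\sum_mc_m\mathbf a_m$. Sums over $m$ run over $\omega\setminus\{n\}$. This projection has squared norm $q=1-d_n$.

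We first bound $c_m$. Project $\mathbf a_n$ and $\mathbf a_m$ by $\mathbf\Pi^\perp_{\omega\setminus\{n,m\}}$ to obtain $\mathbf a$ and $\mathbf b$, and let $r=|\mathbf a^{\rm H}\mathbf b|/(\|\mathbf a\|\|\mathbf b\|)$. Then

$$|c_m|=r\frac{\|\mathbf a\|}{\|\mathbf b\|},\qquad d_n=\|\mathbf a\|^2(1-r^2),\qquad d_m=\|\mathbf b\|^2(1-r^2).$$

Since $\|\mathbf a\|\le1$, we have $r^2\le q$. Hence $|c_m|^2\le q\,d_n/d_m$.

Put $z=u_n/d_n$, $Z=\sum_mu_m/d_m$, and $\alpha=1/(1+d_nZ)$. Let $\boldsymbol\xi$ have entries $\xi_n=1$ and $\xi_m=-\alpha c_m$, and zeros outside $\omega$. Then

$$\boldsymbol\xi^{\rm H}\mathbf H\boldsymbol\xi\le1+u_n-2\alpha q+\alpha^2q(1+d_nZ)=1+u_n-\frac{q}{1+d_nZ}.$$

By Cauchy–Schwarz, $[\mathbf H^{-1}]_{nn}\ge1/(\boldsymbol\xi^{\rm H}\mathbf H\boldsymbol\xi)$. Thus $D_n\ge\psi(d_n)$, where

$$\psi(t)=\frac{tz}{1+tz-\frac{1-t}{1+tZ}}-\frac{tz}{1+tz}=\frac{z(1+tZ)}{1+z+Z(1+tz)}-\frac{tz}{1+tz}.$$

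For $0<t\le1$, we have $1+z+Z(1+tz)\ge(1+Z)(1+tz)$. Therefore

$$\psi'(t)=\frac{zZ(1+Z)}{(1+z+Z(1+tz))^2}-\frac z{(1+tz)^2}\le0.$$

It follows that

$$D_n\ge\psi(d)=v_n\frac{(1-d)h_n}{1-(1-d)h_n},\qquad h_n=\frac1{(1+y_n)(1+\sum_my_m)}.$$

Finally, $h_n\ge\prod_{j\in\omega}(1-v_j)\ge1-V$. Summing over $n$ gives (15). □

**Lemma 10.** *Let $\mathbf X$ be a local minimizer of $F_0$ whose support contains $\omega$. If $F_0(\mathbf X)<F^\star+\lambda\beta(\omega)$, then $\mathbf X$ saturates $\omega$.*

*Proof.* Fix $n\in\omega$. With $c_m$ as in the previous proof, add $c_m\mathbf X_n$ to row $m$, and set row $n$ to zero. The residual of $\mathbf X$ is orthogonal to the span of $\mathbf A_\omega$, so $2F_0$ increases by at most $d_n\|\mathbf X_n\|^2-1$. The new value is at least $2F^\star$. Hence

$$d_n\|\mathbf X_n\|^2>1-\beta(\omega)=\frac{2\sqrt d}{1+\sqrt d}\ge d\ge d_n.\qquad\square$$

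## II. Proof of Theorem 2 and Remark 1

1) *Lower bound.* With $s_n=\min(\|\mathbf X_n\|,1)$, define the continuous function

$$V(\mathbf X)=\sum_{n\in\omega}\frac{d(1-s_n)}{d(1-s_n)+d_ns_n}.$$

It vanishes when $\mathbf X$ saturates $\omega$, and it is at least 1 when a row in $\omega$ is zero. The connected set therefore contains a point $\mathbf X$ with $V(\mathbf X)=\sqrt d/(1+\sqrt d)$. The support $T$ of this point contains $\omega$.

Apply Lemmas 8 and 9, and let each $u_n$ decrease to $(1/\|\mathbf X_n\|-1)_+$. The left-hand side of (13) tends to $2F_{\rm c}(\mathbf X)$, and $V$ tends to $V(\mathbf X)$. In the limit, $(1-d)(1-V)=1-\sqrt d$, so the right-hand side of (15) equals $\beta(\omega)$. This proves (5).

2) *Sharpness.* Choose $n$ with $d_n=d$. Put $\omega'=\omega\setminus\{n\}$ and $\mathbf q=\mathbf\Pi_{\omega'}^\perp\mathbf a_n/\sqrt d$. Assume only that

$$\mathbf\Pi_{\omega'}^\perp\mathbf{YY}^{\rm H}\mathbf\Pi_{\omega'}^\perp=\mathbf\Pi_{\omega'}^\perp. \tag{16}$$

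For $0\le t\le1/\sqrt d$, set $\mathbf X_n(t)=t\,\mathbf q^{\rm H}\mathbf Y$, which has norm $t$. Fit the rows in $\omega'$ by least squares, and leave the other rows at zero. This path joins $\hat{\mathbf X}_{\omega'}$ to $\hat{\mathbf X}_\omega$. Its residual is $(\mathbf\Pi_{\omega'}^\perp-t\sqrt d\,\mathbf{qq}^{\rm H})\mathbf Y$, with squared norm $M-|\omega|+(1-t\sqrt d)^2$. Hence

$$2F_{\rm c}(\mathbf X(t))\le M+(1-t\sqrt d)^2-(1-t)_+^2\le M+\beta(\omega), \tag{17}$$

where the middle expression is largest at $t=1/(1+\sqrt d)$.

If $\mathbf{YY}^{\rm H}=\mathbf I$, then (16) holds and $2F^\star=M$. Moreover, row $m\in\omega$ of $\hat{\mathbf X}_\omega$ has norm $d_m^{-1/2}\ge1$, so this point saturates $\omega$. This completes the proof of Theorem 2.

3) *Remark 1.* Let $\bar\omega=\{1,2\}$ and $\rho>\beta(\bar\omega)$. First take $\mathbf C=\sigma^2\operatorname{diag}(\rho,0)$ and $\tau=1$. Then (16) holds with $n=2$. Since $2F_0(\mathbf 0)=M+\rho$, (17) gives $F_{\rm c}<F_0(\mathbf 0)$ along the whole path.

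This strict inequality persists for $\mathbf C=\sigma^2\operatorname{diag}(\rho-\eta,\eta)$ and $\tau>1$, provided that $\eta>0$ and $\tau-1$ are small. Choose $\tau$ below the second largest eigenvalue of $\mathbf R$, so that $\bar\omega$ is optimal by (6). The starting point $\hat{\mathbf X}_{\{1\}}$ of the path is reachable from $\mathbf 0$, because $F_{\rm c}$ is convex in the first row. Hence $\hat{\mathbf X}_{\bar\omega}$ is reachable as well. □

## III. Proof of Theorem 4

Let $\omega\in\mathcal T$. By (6) and (9),

$$\frac{E(\omega)-F^\star}{\lambda}=\frac{\operatorname{tr}((\mathbf\Pi_{\bar\omega}-\mathbf\Pi_\omega)\mathbf R)}{\tau}\le\frac{\Delta(\omega)+2K\varepsilon}{1-\varepsilon}<\beta(\omega).$$

The support of $\hat{\mathbf X}_\omega$ is all of $\omega$, since otherwise $F_0(\hat{\mathbf X}_\omega)\le E(\omega)-\lambda<F^\star$. By Lemma 10, this point saturates $\omega$.

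Let $O_\omega$ be its connected component in the open set $\{F_{\rm c}<F^\star+\lambda\beta(\omega)\}$. By Theorem 2, no point of $O_\omega$ has a zero row in $\omega$. In particular, $\hat{\mathbf X}_{\bar\omega}\notin O_\omega$, which proves the first claim.

1) *The sets $O_\omega$ are disjoint.* Suppose that $O_\omega$ meets $O_{\omega'}$ and that $\beta(\omega')\le\beta(\omega)$. Then $O_{\omega'}\subseteq O_\omega$, so $\hat{\mathbf X}_{\omega'}$ has no zero row in $\omega$. Both sets have size $K$, so $\omega=\omega'$.

2) *They are bounded.* Suppose that the rows of $\mathbf X$ with norm at least 1 index dependent columns. One of these rows can then be absorbed into the others without changing $\mathbf{AX}$. This lowers $F_{\rm c}$ by at least $\lambda$, so $F_{\rm c}(\mathbf X)\ge F^\star+\lambda$ by Lemma 8. On $O_\omega$, these columns are therefore independent. Since $\mathbf{AX}$ and the remaining rows are bounded there, so is $\mathbf X$.

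3) *Each contains a local minimizer.* On the boundary of $O_\omega$, (3) gives

$$\tilde F\ge F^\star+\lambda\beta(\omega)>\tilde F(\hat{\mathbf X}_\omega).$$

The minimum of $\tilde F$ over the compact closure of $O_\omega$ is thus attained in the open set $O_\omega$. □

## IV. Proof of Theorem 6

Write $\bar\omega=\{1,2\}$. After a change of phase, $\mathbf a_1^{\rm H}\mathbf a_2=\mu$. The nonzero eigenvalues of $\mathbf G=\mathbf A_{\bar\omega}\mathbf A_{\bar\omega}^{\rm H}$ are $e_\pm=1\pm\mu$. The corresponding unit eigenvectors $(\mathbf a_1\pm\mathbf a_2)/\sqrt{2e_\pm}$ have squared correlation $e_\pm/2$ with each steering vector. We write

$$\langle f(e)\rangle=\tfrac12e_+f(e_+)+\tfrac12e_-f(e_-)$$

for the associated average, so that $\langle1\rangle=1$ and $\langle e\rangle=1+\mu^2$. Steps 1) to 3) treat the case $\varepsilon=0$ and $\gamma=1$.

1) *Choice of $\tau$.* With $d=1-\mu^2$, define $g\in(0,1/\sqrt d)$ and $\tau$ by

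$$\rho=\frac{4g(1+g)}{1-dg^2},\qquad\tau=\frac1{1-dg^2}>1. \tag{18}$$

The first expression increases from 0 to $\infty$, so $g$ is well defined. Since $e_\pm^2=2e_\pm-d$, we have $1+\rho e_\pm/2=\tau(1+ge_\pm)^2$.

Thus $\mathbf{YY}^{\rm H}=\mathbf R/\tau$ has eigenvalues $(1+ge_\pm)^2>1$ on the span of $\mathbf a_1$ and $\mathbf a_2$, and $1/\tau<1$ on its orthogonal complement. Among orthogonal projectors, the trace in (6) is therefore maximized only by $\mathbf\Pi_{\bar\omega}$. No other support has this projector, which proves assertion 1).

2) *The weighted problems.* Consider (10) with weight $w\in[0,1]$ on rows 1 and 2, and weight 1 on the others. Let $x=x(w)>0$ be the solution of

$$\Big\langle\Big(\frac{1+ge}{w+xe}\Big)^2\Big\rangle=1. \tag{19}$$

The left-hand side decreases in both $x$ and $w$. So $x(w)$ is unique, continuous, and decreasing, with $x(1)=g$.

For $w>0$, we use the ridge form of $\ell_{2,1}$ solutions [17]. Let rows 1 and 2 of $\mathbf X$ be given by $x\mathbf A_{\bar\omega}^{\rm H}(w\mathbf I+x\mathbf G)^{-1}\mathbf Y$, and set the other rows to zero. By (19), both rows have norm $x$. The residual is

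$$\mathbf W=w(w\mathbf I+x\mathbf G)^{-1}\mathbf Y.$$

Hence $\mathbf a_n^{\rm H}\mathbf W=w\mathbf X_n/\|\mathbf X_n\|$ for $n=1,2$, which is the optimality condition on these rows.

Since $x/w\ge g$, the eigenvalues of $\mathbf{WW}^{\rm H}$ on the span of $\mathbf a_1$ and $\mathbf a_2$ satisfy

$$\Big(\frac{1+ge_\pm}{1+xe_\pm/w}\Big)^2\le1.$$

Its other eigenvalues equal $1/\tau$. For $n>2$, it follows that

$$\|\mathbf a_n^{\rm H}\mathbf W\|^2\le1-(1-1/\tau)\|\mathbf\Pi_{\bar\omega}^\perp\mathbf a_n\|^2<1. \tag{20}$$

For $w=0$, take $\mathbf X=\hat{\mathbf X}_{\bar\omega}$. Its two rows have norm $x(0)$, and (20) still holds.

In both cases $\mathbf X$ solves the weighted problem. It is the only solution: all solutions have the same residual, and (20) confines them to the independent set $\bar\omega$.

The iterates $\mathbf X^k$, $k\ge1$, therefore have support $\bar\omega$. Their common row norm satisfies

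$$x_0=0,\qquad x_{k+1}=x\big((1-x_k)_+\big).$$

In particular, assertion 2) holds.

3) *Finite convergence.* At $g_0=\mu^2/(1+\mu^2)$, the first expression in (18) equals

$$\frac{4\mu^2(1+2\mu^2)}{1+2\mu^2+\mu^6}<4\mu^2.$$

Thus $\rho\ge4\mu^2$ implies $g>g_0$. By concavity,

$$\Big\langle\frac e{1+ge}\Big\rangle\le\frac{1+\mu^2}{1+g(1+\mu^2)}<1.$$

Also, $\langle1/(1+ge)\rangle<1$. For $t\in[0,1]$, Jensen's inequality now gives

$$\Big\langle\Big(\frac{1+ge}{1-t+te}\Big)^2\Big\rangle\ge\Big\langle\frac{1-t+te}{1+ge}\Big\rangle^{-2}>1.$$

Comparing with (19), we get $x(1-t)>t$ on $[0,1]$. By compactness, the difference is bounded below by a positive constant. Hence $x_k>1$ for some $k$. The next iterate is $\hat{\mathbf X}_{\bar\omega}$, whose rows have norm $x(0)\ge x_k>1$. It is therefore a fixed point, which proves assertion 3).

4) *Perturbation.* For $\varepsilon<1$, write $\mathbf Y=(\mathbf R/\tau)^{1/2}\mathbf Q$ with $\mathbf{QQ}^{\rm H}=\mathbf I$. Right multiplication by $\mathbf Q$ preserves row norms and the optimality conditions of (10). We may thus take $\mathbf Y=(\mathbf R/\tau)^{1/2}$, which depends continuously on $\mathbf R$.

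Problem (10), restricted to rows 1 and 2, is strongly convex, so its solution is continuous in the data and the weights. The weights are continuous in $\gamma$ and in the previous iterate. Because (20) is strict, the restricted solution remains the unique solution of the full problem under small perturbations. Any fixed number of iterates therefore keep the support $\bar\omega$ and vary continuously near $\varepsilon=0$, $\gamma=1$. This extends assertion 2).

When $\rho\ge4\mu^2$, the nonzero rows of $\mathbf X^k$ and $\mathbf X^{k+1}$ in step 3) keep norms above $1\ge\sqrt\gamma$. Their weights are then exactly zero, so $\mathbf X^{k+1}=\mathbf X^{k+2}=\hat{\mathbf X}_{\bar\omega}$. This extends assertion 3).

Assertion 1) consists of finitely many strict inequalities, so it persists too. Assertion 4) then follows from Theorem 3 once $5\eta\le\beta(\bar\omega)-\rho$. □
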